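# A Short Proof of the Cubic Iteration Bound for Robust Control with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the optimization of affine disturbance feedback policies for a discrete-time linear system with $n$ states and $m$ inputs over $N$ stages. The nominal cost is convex quadratic, there are $O(m+n)$ linear constraints per stage, and the disturbance set is a linear image of an $l$-dimensional cube, with $l\le n$. Goulart, Kerrigan and Ralph wrote this problem as a sparse quadratic program and proved that an interior-point iteration takes time cubic in $N$. We give a simpler proof. Once one sum per stage is replaced by running totals, the Newton equations lie on a rectangular grid, and Gaussian elimination on successively larger tiles solves them. The argument needs no Riccati recursion, no invertible subproblem and no rank assumption on the constraints. In exact arithmetic it takes $O(l(m+n)^3N^3)$ operations, which is the count obtained in the original proof. When $m+n=O(N)$, the same argument with fast matrix multiplication gives $O((m+n)^3N^3)$, with a constant independent of $l$.

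**Keywords** Robust control · predictive control · interior-point methods · nested dissection

## 1 Introduction

### Robust control with affine feedback

A robust predictive controller must choose, at every sampling instant, a feedback policy that respects the constraints whatever disturbances occur. For a linear system with convex constraints, the admissible policies that are affine in the past disturbances form a convex set [2, 8]. Over a horizon of length $N$ such a policy has $O(N^2)$ coefficients, so a dense interior-point iteration costs $O(N^6)$ operations.

### Earlier work on efficient computation

For disturbances generated by a cube, Goulart, Kerrigan and Ralph [9] split the problem into a nominal trajectory and a family of impulse responses. Their Theorem 2 bounds the cost of an interior-point iteration for the resulting program by $O((m+n)^3N^3)$.

Their proof assumes that the input constraint matrix has full column rank, and first shows that the whole Jacobian is nonsingular. It then converts the block belonging to each impulse response into an unconstrained control problem, checks the definiteness of the resulting weights, and invokes the Riccati factorization of [17, 18]. A Schur complement joins the blocks together.

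We know of no other proof of this theorem. Leeman et al. [14] obtain iterations quadratic in $N$ for ellipsoidal disturbances, but with an alternating method that does not compute the Newton step. Related sparsity arguments have been used for scenario trees [11] and for cascades of systems [4].

### Elimination on a grid

Our proof rests on one observation. Take the stages as rows and the trajectories as columns. The dynamics link vertical neighbours, and the robust constraints add terms along a row. If these sums are written as running totals, they link horizontal neighbours. A $k\times k$ tile then shares only $O((m+n)k)$ unknowns with the rest of the system, and all its other unknowns can be eliminated locally. The elimination uses row operations only, so it is enough to know that the Newton system has a solution.

The tools are classical. Recursive elimination on a grid is George's nested dissection [7], generalized in [15]. Passing leftover rows from small regions to larger ones is the row merging idea of Liu [16]. Splitting a long equation into short ones is known as matrix stretching [10]. Alon and Yuster [1] combine such splitting with nested dissection and fast matrix multiplication for general nonsingular systems, and Fomin et al. [6] treat arbitrary matrices of small treewidth. Our contribution is to recognize the grid in the problem of [9]. The elimination lemma we need is proved in full.

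The dimension $l$ of the cube requires a comment. It does not appear in the statement of [9, Thm. 2], but the dominant step of the proof, (61b) there, costs $lN\cdot O((m+n)^3N^2)$. The result is also presented for horizons that dominate $m+n$. We therefore prove both readings of the theorem, assuming $O(m+n)$ constraints per stage as in [9]:

- For all problem sizes, ordinary Gaussian elimination gives $O(l(m+n)^3N^3)$. This part uses no outside result.
- For $m+n=O(N)$, fast dense elimination on each tile removes the factor $l$.

### Contents

Section 2 states the quadratic program. Section 3 places its Newton equations on a grid and proves the theorem. Section 4 concludes, and Appendix A proves the two lemmas.

*Notation:* A prime denotes transposition, $\|x\|_Q^2:=x'Qx$, and $E_{(j)}$ is column $j$ of $E$. An *operation* is an exact arithmetic operation or a comparison of real numbers.

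## 2 Problem Statement

### 2.1 Disturbance Feedback Policies

Consider the system

$$
x_{i+1}=Ax_i+Bu_i+Ed_i,\qquad \|d_i\|_\infty\le 1, \tag{1}
$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and a given initial state $x_0=x$. The matrix $E\in\mathbb R^{n\times l}$ has full column rank, so $1\le l\le n$. For every disturbance sequence we require the $s$ inequalities $Cx_i+Du_i\le b$ at each stage $i<N$, and the $r$ inequalities $Yx_N\le b_N$. Put $b_i:=b$ for $i<N$.

Under a policy $u_i=v_i+\sum_{j<i}U_{i,j}d_j$, the trajectory is a nominal trajectory plus a combination of $lN$ impulse responses, with coefficients in $[-1,1]$. The worst case of a constraint is therefore its nominal value plus the sum of the absolute values of the responses.

### 2.2 The Quadratic Program

Label the nominal trajectory by $p=0$. It starts at stage $t_0:=0$ from $x_0^0:=x$. For $1\le t\le N$ and $1\le j\le l$, let $p=l(t-1)+j$ label the response that starts at stage $t_p:=t$ from $x_t^p:=E_{(j)}$. These starting states are data. Trajectory $p$ is present at stage $i$ exactly when $(i,p)$ belongs to

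$$
\mathcal I:=\{(i,p)\mid 0\le i\le N,\ 0\le p\le li\}.
$$

Abbreviate $y_i^p:=Cx_i^p+Du_i^p$ for $i<N$, and $y_N^p:=Yx_N^p$. Given $P,Q\succeq0$ and $R\succ0$, the problem is

$$
\min\ \tfrac12\|x_N^0\|_P^2+\tfrac12\sum_{i=0}^{N-1}\left(\|x_i^0\|_Q^2+\|u_i^0\|_R^2\right) \tag{2a}
$$

subject to

$$
Ax_i^p+Bu_i^p-x_{i+1}^p=0,\qquad (i,p)\in\mathcal I,\ i<N, \tag{2b}
$$

$$
\pm y_i^p-c_i^p\le0,\qquad (i,p)\in\mathcal I,\ p\ge1, \tag{2c}
$$

$$
y_i^0+\sum_{p=1}^{li}c_i^p\le b_i,\qquad 0\le i\le N. \tag{2d}
$$

The variables are the inputs $u_i^p$, the states $x_i^p$ with $i>t_p$, and the bounds $c_i^p$. This is the program (41)–(44) of [9], in the form (45)–(47) to which the interior-point method is applied there. The quantities $\hat x_i$, $v_i$, $\delta c_i^p$ of that paper are our $x_i^0$, $u_i^0$, $c_i^p$.

## 3 Interior-Point Method for Robust Control

### 3.1 The Newton System

Collect the variables in a vector $\theta$. Up to a constant in the cost, (2) reads

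$$
\min_\theta\ \tfrac12\theta'\mathsf Q\theta\quad\text{subject to}\quad \mathsf A\theta=\mathsf b,\quad \mathsf C\theta\le\mathsf d,
$$

with $\mathsf Q\succeq0$. A primal-dual iterate consists of $\theta$, multipliers $\pi$ and $\lambda>0$, and slacks $z>0$. Put $\Sigma:=\operatorname{diag}(z_j/\lambda_j)\succ0$. As in [9, (56)], the search direction is obtained from

$$
\begin{bmatrix}\mathsf Q&\mathsf A'&\mathsf C'\\ \mathsf A&0&0\\ \mathsf C&0&-\Sigma\end{bmatrix}
\begin{bmatrix}\Delta\theta\\ \Delta\pi\\ \Delta\lambda\end{bmatrix}
=-\begin{bmatrix}\mathsf Q\theta+\mathsf A'\pi+\mathsf C'\lambda\\ \mathsf A\theta-\mathsf b\\ g\end{bmatrix} \tag{3}
$$

and $\Delta z=\mathsf d-z-\mathsf C(\theta+\Delta\theta)$. For a centering parameter $\mu$, the last block is $g=\mathsf C\theta-\mathsf d+(\mu/\lambda_j)_j$. We allow any $g$, so that corrector steps are included.

An *iteration* forms and solves a bounded number of systems (3). It then selects a step length and updates the iterate, using a bounded number of passes over the vectors.

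### 3.2 Placing the Equations on a Grid

Let $\pi_i^p$, $\lambda_i^{p,\pm}$ and $\lambda_i$ be the multipliers of (2b), (2c) and (2d). Let $\Sigma_i^{p,\pm}$ and $\Sigma_i$ be the corresponding blocks of $\Sigma$. We use the following abbreviations:

- $\eta_i^0:=\Delta\lambda_i$, and $\eta_i^p:=\Delta\lambda_i^{p,+}-\Delta\lambda_i^{p,-}$ for $p\ge1$.
- $(C_i,Q_i^0):=(C,Q)$ for $i<N$, and $(C_N,Q_N^0):=(Y,P)$.
- $R^0:=R$, while $Q_i^p:=0$ and $R^p:=0$ for $p\ge1$.
- $\Delta x_{t_p}^p:=0$ and $\Delta\pi_N^p:=0$, and $*$ stands for a known right-hand side.

The rows of (3) are then, for each $(i,p)\in\mathcal I$,

$$
\begin{aligned}
Q_i^p\Delta x_i^p+A'\Delta\pi_i^p-\Delta\pi_{i-1}^p+C_i'\eta_i^p&=* &&(i>t_p),\\
R^p\Delta u_i^p+B'\Delta\pi_i^p+D'\eta_i^p&=* &&(i<N),\\
\Delta\lambda_i-\Delta\lambda_i^{p,+}-\Delta\lambda_i^{p,-}&=* &&(p\ge1),\\
A\Delta x_i^p+B\Delta u_i^p-\Delta x_{i+1}^p&=* &&(i<N),\\
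\pm\Delta y_i^p-\Delta c_i^p-\Sigma_i^{p,\pm}\Delta\lambda_i^{p,\pm}&=* &&(p\ge1),
\end{aligned} \tag{4}
$$

together with one long equation for each stage,

$$
\Delta y_i^0-\Sigma_i\Delta\lambda_i+\sum_{p=1}^{li}\Delta c_i^p=f_i, \tag{5}
$$

where $f_i$ is known. Introduce running totals $\sigma_i^p$ and replace (5) by

$$
\sigma_i^0=\Delta y_i^0-\Sigma_i\Delta\lambda_i,\qquad
\sigma_i^p=\sigma_i^{p-1}+\Delta c_i^p\quad(1\le p\le li),\qquad
\sigma_i^{li}=f_i. \tag{6}
$$

Each solution of (3) extends uniquely to a solution of (4) and (6). Conversely, dropping the totals from a solution of (4) and (6) gives a solution of (3).

Now take a grid with rows $i=0,\dots,N$ and columns $p=0,\dots,lN$. Cell $(i,p)\in\mathcal I$ carries the equations (4) with these indices, and those equations of (6) whose left-hand side is $\sigma_i^p$. Cells outside $\mathcal I$ are empty. Inspection of (4) and (6) shows that each unknown is needed only in the cells listed below, and we let these cells carry it.

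| Unknown | Carried by the cells |
|---|---|
| $\Delta u_i^p,\ \Delta c_i^p,\ \Delta\lambda_i^{p,\pm}$ | $(i,p)$ |
| $\Delta x_i^p$ | $(i-1,p)$ and $(i,p)$ |
| $\Delta\pi_i^p$ | $(i,p)$ and $(i+1,p)$ |
| $\sigma_i^p$ | $(i,p)$, and $(i,p+1)$ if $p<li$ |
| $\Delta\lambda_i$ | $(i,0),(i,1),\dots,(i,li)$ |

Each of these sets of cells is connected, where two cells are adjacent if they share a side. Moreover, no cell carries more than

$$
\beta:=6(m+n+s+r)
$$

scalar unknowns, or more than $\beta$ scalar equations.

### 3.3 Solving for a Step

We need two lemmas, which are proved in Appendices A.1 and A.2.

**Lemma 1** *The system* (3) *has a solution for every iterate and every $g$.*

Call $\gamma\in(2,3]$ *admissible* if every real matrix with at most $q$ rows and $q$ columns can be brought to row echelon form in $O(q^\gamma)$ operations. Ordinary Gaussian elimination shows that $3$ is admissible.

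**Lemma 2** *Let $\gamma$ be admissible and let $1\le h\le w$. Suppose that each cell of an $h\times w$ grid carries at most $\beta$ scalar unknowns and at most $\beta$ linear equations in those unknowns. Suppose also that the cells carrying any one unknown form a connected set. If the equations have a common solution, then one can be found in $O(\beta^\gamma h^{\gamma-1}w)$ operations.*

The following published result is used only for part (ii) of the theorem.

**Fact 1** If $\gamma>2$ and two $q\times q$ real matrices can be multiplied in $O(q^\gamma)$ operations, then a row echelon form of any $q\times q$ real matrix can be computed in $O(q^\gamma)$ operations [13]; see also [3, Sec. 16.5] and [12]. The hypothesis holds for $\gamma=2.38$ [5]. In particular, $5/2$ is admissible.

**Theorem 1** *Suppose that $s=O(m+n)$ and $r=O(n)$. A primal-dual interior-point iteration for* (2) *can be carried out*

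*(i) in $O(l(m+n)^3N^3)$ operations by ordinary Gaussian elimination, and hence in $O((m+n)^3N^3)$ operations for fixed $l$;*

*(ii) in $O((m+n)^3N^3)$ operations, with a constant independent of $l$, if $m+n=O(N)$ and fast matrix multiplication is used.*

*Proof* By Lemma 1, the equations (4) and (6) have a solution. By Section 3.2, they satisfy the hypotheses of Lemma 2 with $h=N+1$, $w=lN+1\le lh$ and $\beta=O(m+n)$. There are $O(lN^2)$ cells, so for any admissible $\gamma$ the work is as follows.

| Operation | Complexity |
|---|---|
| form the equations (4) and (6) | $O(l\beta^2N^2)$ |
| solve them by Lemma 2 | $O(l\beta^\gamma N^\gamma)$ |
| recover $\Delta z$, select the step and update | $O(l\beta^2N^2)$ |

The total is $O\big(l\,((m+n)N)^\gamma\big)$, and $\gamma=3$ gives (i). If $m+n=O(N)$, then $l\le n=O\big(((m+n)N)^{1/2}\big)$, so $\gamma=5/2$ gives (ii). $\square$

*Remark 1* The proof does not use Assumption 1 of [9], that $D$ has full column rank. When that assumption holds, the solution of (3) is unique (see the end of Appendix A.1), so the direction computed here is the one computed in [9].

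*Remark 2* The matrices $A$, $B$, $C$, $D$, $Q$ and $R$ may vary from stage to stage, and $R$ need only be positive semidefinite. Neither change affects the grid or the proof of Lemma 1.

## 4 Conclusions and Future Work

The cubic iteration bound of [9] follows from the solvability of the Newton system and the position of its equations on a grid. The grid has height $O(N)$ and consists of $O(l)$ square pieces, each of which costs $O((m+n)^3N^3)$ to eliminate. With $\gamma=2.38$, the same proof gives $O(l((m+n)N)^{2.38})$ operations, so the exponent $3$ is not optimal in exact arithmetic.

Our results count operations. We make no claim about rounding errors or about practical speed relative to the Riccati method, and part (ii) of Theorem 1 is of theoretical interest only. Neither our proof nor that of [9] removes the factor $l$ for all problem sizes. We do not know whether it can be removed for short horizons, or without fast matrix multiplication.

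## References

1. Alon, N., Yuster, R.: Matrix sparsification and nested dissection over arbitrary fields. Journal of the ACM **60**(4), article 25 (2013)
2. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Mathematical Programming **99**(2), 351–376 (2004)
3. Bürgisser, P., Clausen, M., Shokrollahi, M.A.: Algebraic Complexity Theory. Springer, Berlin (1997)
4. Cantoni, M., Farokhi, F., Kerrigan, E.C., Shames, I.: Scalable computation for optimal control of cascade systems with constraints. arXiv:1702.06375 (2017)
5. Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic progressions. Journal of Symbolic Computation **9**(3), 251–280 (1990)
6. Fomin, F.V., Lokshtanov, D., Pilipczuk, M., Saurabh, S., Wrochna, M.: Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. arXiv:1511.01379 (2015)
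7. George, A.: Nested dissection of a regular finite element mesh. SIAM Journal on Numerical Analysis **10**(2), 345–363 (1973)
8. Goulart, P.J., Kerrigan, E.C., Maciejowski, J.M.: Optimization over state feedback policies for robust control with constraints. Automatica **42**(4), 523–533 (2006)
9. Goulart, P.J., Kerrigan, E.C., Ralph, D.: Efficient robust optimization for robust control with constraints. Mathematical Programming **114**(1), 115–147 (2008)
10. Grcar, J.F.: Matrix stretching for linear equations. Tech. Rep. SAND90-8723, Sandia National Laboratories (1990)
11. Hansson, A., Khoshfetrat Pakazad, S.: Efficient robust model predictive control using chordality. arXiv:1803.07340 (2018)
12. Jeannerod, C.-P., Pernet, C., Storjohann, A.: Rank-profile revealing Gaussian elimination and the CUP matrix decomposition. Journal of Symbolic Computation **56**, 46–68 (2013)
13. Keller-Gehrig, W.: Fast algorithms for the characteristic polynomial. Theoretical Computer Science **36**, 309–317 (1985)
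14. Leeman, A.P., Köhler, J., Messerer, F., Lahr, A., Diehl, M., Zeilinger, M.N.: Fast system level synthesis: Robust model predictive control using Riccati recursions. arXiv:2401.13762 (2024)
15. Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM Journal on Numerical Analysis **16**(2), 346–358 (1979)
16. Liu, J.W.H.: On general row merging schemes for sparse Givens transformations. SIAM Journal on Scientific and Statistical Computing **7**(4), 1190–1211 (1986)
17. Rao, C.V., Wright, S.J., Rawlings, J.B.: Application of interior-point methods to model predictive control. Journal of Optimization Theory and Applications **99**, 723–757 (1998)
18. Steinbach, M.C.: Fast recursive SQP methods for large-scale optimal control problems. Ph.D. thesis, University of Heidelberg (1995)

## A Solvability and Elimination

### A.1 Solvability of the Newton System (Proof of Lemma 1)

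The matrix in (3) is symmetric, so it suffices to show that the right-hand side is orthogonal to every vector $(\xi,\phi,\psi)$ in its kernel. We use the standard identity that also appears in [9, App. B.1]. Multiplying the first block row by $\xi'$, and substituting $\mathsf A\xi=0$ and $\mathsf C\xi=\Sigma\psi$, gives

$$
\xi'\mathsf Q\xi+\psi'\Sigma\psi=0.
$$

Hence $\psi=0$ and $\mathsf Q\xi=0$. It follows that $\mathsf C\xi=0$ and $\mathsf A'\phi=0$.

Running the dynamics (2b) with zero inputs gives a vector $\theta_0$ with $\mathsf A\theta_0=\mathsf b$. Therefore

$$
\xi'(\mathsf Q\theta+\mathsf A'\pi+\mathsf C'\lambda)+\phi'\mathsf A(\theta-\theta_0)+\psi'g=0,
$$

because every term vanishes. This is the required orthogonality. $\square$

For Remark 1 only, suppose that $D$ has full column rank. The equations $\mathsf C\xi=0$ force every $c_i^p$ and $y_i^p$ in $\xi$ to vanish, first for $p\ge1$ by (2c), and then for $p=0$ by (2d). Each trajectory in $\xi$ starts at zero, and $x_i^p=0$ implies $Du_i^p=0$, hence $u_i^p=0$ and $x_{i+1}^p=0$. Thus $\xi=0$. Each equation (2b) introduces a new state, so $\mathsf A$ has full row rank and $\phi=0$. The kernel is therefore trivial.

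### A.2 Elimination on a Grid (Proof of Lemma 2)

*Tiles.* For $k=1,2,4,\dots$, cut the grid after every $k$th row and every $k$th column, and call the pieces *$k$-tiles*. Stop at the first $k\ge w$, when the whole grid is one tile. Every $2k$-tile is a union of at most four $k$-tiles.

An unknown carried by a cell of a tile is *private* to that tile if no outside cell carries it, and *shared* otherwise. By connectedness, a shared unknown is carried by a cell of the tile that has an outside neighbour. A $k$-tile has at most $4k$ such cells. If $k\ge h$ it has at most $2h$, since it spans the full height of the grid. So a $k$-tile has at most $4\beta\min(k,h)$ shared unknowns.

*Elimination.* Process the tiles in order of increasing $k$. A $1$-tile receives the equations of its cell. A larger tile receives the equations passed on by its constituent tiles.

Bring the received equations to row echelon form, listing the private unknowns first. Since the system has a solution, no row equates zero to a nonzero constant. Drop the zero rows, *store* the rows whose leading unknown is private, and *pass on* the rest.

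The rows passed on contain only shared unknowns and have distinct leading unknowns, so there are at most $4\beta\min(k,h)$ of them. Consequently, every $k$-tile receives at most $16\beta\min(k,h)$ equations in at most that many unknowns.

*Back substitution.* The last tile has no shared unknowns and passes on nothing. Row operations preserve solutions, so the stored rows are equivalent to the original system.

The leading unknown of a stored row occurs in no row stored later. Indeed, it is absent from the lower rows of the same echelon form, including those passed on. Being private, it is also absent from the equations of all cells outside the tile. We may therefore set to zero every unknown that leads no stored row, and solve the stored rows in reverse order.

*Cost.* A $k$-tile costs $O\big((\beta\min(k,h))^\gamma\big)$ operations. This includes its back substitution, which is quadratic in the size of its system. The number of $k$-tiles is $\lceil h/k\rceil\lceil w/k\rceil$. This is at most $4hw/k^2$ for $k\le h$, and at most $3w/k$ for $h<k<2w$. Summing over powers of two, the total is at most a constant times

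$$
\sum_{k\le h}\frac{hw}{k^2}(\beta k)^\gamma+\sum_{k>h}\frac wk(\beta h)^\gamma=O(\beta^\gamma h^{\gamma-1}w),
$$

since both series are geometric and $\gamma>2$. $\square$
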